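# The Leading Constant of the Throughput–Jamming Trade-off without Collision Detection, at Jamming Rates below One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contention resolution on a multiple-access channel without collision detection, where an adversary injects nodes and jams slots. Chen, Jiang and Zheng (PODC 2021) considered guarantees under which $n$ arrivals and $d$ jammed slots keep the system active for at most $nf+dg$ slots. For polynomially small failure probability, they found the best $f$ for a given $g$ up to a constant factor.

We determine the constant, together with the dependence on the failure probability $\delta$. Let $y(x)>0$ solve $e^{y}/(1+y)=g(x)$, and put
$$F(T)=\frac1{\ln T}\int^T\frac{2\ln(1/\delta(x))}{y(x)^2}\,\frac{dx}{x}.$$
Assume that $g>3$ and that $g$ and $\delta$ satisfy certain monotonicity and growth conditions. For every $\gamma>0$ we give an algorithm with $f=(1+\gamma)F+O(1)$, against an adversary who sees all past coin flips. If $F\to\infty$, then every achievable subpolynomial $f$ is at least $(1-o(1))F$, even against an oblivious adversary. For example, with $g=4$ and $\delta(T)=1/T$, the optimal coefficient of $\ln T$ in $f$ is $0.1379\ldots$.

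## 1 Introduction

In *contention resolution*, uncoordinated parties each need one moment of exclusive access to a shared resource. The usual model is a channel operating in synchronized *slots*. *Nodes* arrive over time with one message each, and in every slot a node either sends or listens. A slot is a *success* if it has exactly one sender and is not *jammed*. Without *collision detection*, nodes learn only whether a slot was a success. They cannot tell silence, collisions and jamming apart.

Bender, Kopelowitz, Kuszmaul and Pettie [5] showed that this feedback suffices for constant throughput in the absence of jamming. They also showed that, with a constant fraction of slots jammed, constant throughput is incompatible with vanishing failure probability. Chen, Jiang and Zheng [8] quantified the loss. In their terminology, an algorithm has *$(f,g)$-throughput* if, with high probability, each arrival costs at most $f(t)$ and each jammed slot at most $g(t)$ of the first $t$ slots, in an amortized sense. They proved that the best possible $f$ is $\Theta(\log t/\log^2 g(t))$, for well-behaved $g$ between a large constant and $2^{O(\sqrt{\log t})}$.

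This leaves two questions open. The first is the constant. When Eve, the adversary, jams a fixed fraction of the slots, the bound reads $\Theta(\log t)$, and it gives no numerical answer for any particular fraction. The second is how much of the loss is the price of a polynomially small failure probability.

**Main contribution.** We answer both questions for $g>3$, under the regularity conditions of Remark 1. We give an explicit function $F$ of $g$ and the failure probability such that the optimal $f$ equals $F$, up to a factor arbitrarily close to one and an additive constant. This sharpens both the algorithmic result and the impossibility result of [8]. The algorithm also withstands a better informed adversary than that of [8].

**Additional model details.** Nodes are anonymous, run the same algorithm with private coins, and have no global clock. A node leaves as soon as it succeeds. Our algorithm places no control information in messages.

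At the start of each slot, Eve injects finitely many nodes and decides whether to jam. She knows all earlier coin flips and node states, but not the coins of the current slot. (In [8] she sees only the channel feedback.)

**Statement of results.** A slot is *active* if some node is present in it. Let $a_t$, $n_t$ and $d_t$ count the active slots, arrivals and jammed slots in $[1,t]$.

**Definition 1.1 ($(f,g,\delta)$-throughput).** An algorithm achieves *$(f,g,\delta)$-throughput* if, for all sufficiently large $T$ and every adversary,
$$\Pr\big[\exists t:\ a_t=T\ \text{ and }\ T>n_tf(T)+d_tg(T)\big]\le\delta(T).$$

The function $\psi(z)=e^z/(1+z)$ is an increasing bijection from $[0,\infty)$ to $[1,\infty)$. Given functions $g>1$ and $0<\delta<1$, define
$$y(x)=\psi^{-1}(g(x)),\qquad h(x)=\ln\frac1{\delta(x)},\qquad k(x)=\frac{2h(x)}{y(x)^2},\qquad F(x)=\frac1{\ln x}\int_{x_*}^x k(s)\,\frac{ds}{s}.$$
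Here $x_*$ is the constant of Remark 1, and $F=0$ below $x_*$.

**Theorem 1.2 (Algorithmic Result).** *Let $(g,\delta)$ be regular, with $g(x)>3$ for all large $x$. For every $\gamma>0$ there are a constant $C$ and an algorithm achieving $(f,g,\delta)$-throughput with $f=(1+\gamma)F+C$.*

**Theorem 1.3 (Impossibility Result).** *Let $(g,\delta)$ be regular with $F(x)\to\infty$, and let $1\le f(x)\le x^{o(1)}$. If an algorithm achieves $(f,g,\delta)$-throughput, even against oblivious adversaries only, then $f(x)\ge(1-o(1))F(x)$. The same conclusion holds under the form of guarantee used in [8], namely $a_t\le n_tf(t)+d_tg(t)$ with probability at least $1-\delta(n_t)$ for each $t$.*

*Remark 1.* We call $(g,\delta)$ *regular* if there are constants $x_*>1$ and $B\ge1$ such that, on $[x_*,\infty)$, the functions $y$ and $k$ are non-decreasing, while $y(x)^2/\ln x$ and $k(x)/\ln^Bx$ are non-increasing.

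In that case $h$ and $F$ are non-decreasing there, $h$ is polylogarithmic, and $g\le e^y=x^{o(1)}$. For large $x$ and $\alpha\in[1/2,1]$,
$$k(x^\alpha)\ge\alpha^Bk(x),\qquad h(x^\alpha)\ge\alpha^{B+1}h(x),\qquad 2^{-B-1}k(x)\le F(x)\le k(x).\tag{1}$$
The lower bound on $F$ comes from integrating over $[\sqrt x,x]$.

*Remark 2.* Let $\delta(x)=x^{-c}$ with $c>0$. Since $y/\ln g$ decreases as $g$ grows, regularity holds whenever $g$ and $\ln x/\ln^2g(x)$ are non-decreasing. For $g>3$ we then have $F=\Theta(\ln x/\ln^2g(x))$, the order found in [8]. Corollary 3.8 converts Theorem 1.2 in this case into a bound on $a_t$ that holds at all times simultaneously.

Some regular pairs and their values of $F$ follow.

| $g(x)$ | $\delta(x)$ | $F(x)$, up to a factor $1+o(1)$ |
|---|---|---|
| constant | $x^{-c}$ | $(c/y^2)\ln x$ |
| $\ln^\beta x$, $\beta>0$ | $x^{-c}$ | $c\ln x/(\beta\ln\ln x)^2$ |
| $\exp(\ln^\beta x)$, $0<\beta<1/2$ | $x^{-c}$ | $\frac{c}{1-\beta}\ln^{1-2\beta}x$ |
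| constant | $\exp(-\ln^\beta x)$, $\beta>0$ | $\frac{2}{(1+\beta)y^2}\ln^\beta x$ |
| constant | $1/\ln x$ | $(2/y^2)\ln\ln x$ |
| constant | constant | $(2/y^2)\ln(1/\delta)$ |

For $g=4$ we have $y=2.6926\ldots$ and $1/y^2=0.1379\ldots$. The last row gives constant throughput for every constant $g>3$ and every fixed failure probability. Thus the hypothesis of vanishing failure probability in the lower bound of [5] cannot be dropped.

Two cases remain open. For $1<g\le3$ we have the lower bound but no matching algorithm. When $F$ is bounded, we determine $f$ only up to a constant.

**Related work.** With collision detection, constant throughput survives a constant fraction of jamming [1, 4, 7]. Without it, the closest work after [8] is by Jiang and Zheng [10]. They obtain $O(n\log n+d)$ active slots with high probability in $n+d$, against an adversary who sees the nodes' past behavior. They also bound the number of sends per node by $O(\log^2n+\log^2d)$. Their time bound corresponds to the first row of the table with unspecified constants. We do not study the number of sends.

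Cai et al. [6] separate expected from high-probability latency for memoryless protocols that receive only acknowledgments. Bender et al. [3] study an adversary who chooses which nodes may act in each slot. Both models differ from ours. A survey of the area is given in [2].

**Paper outline.** Section 2 motivates and describes the algorithm. Section 3 proves Theorem 1.2 and its corollary. Section 4 proves Theorem 1.3.

## 2 The Algorithm

We begin with an informal overview.

**Algorithm framework.** The lower bound involves only nodes that have never heard a success. To match it, these nodes must use an optimal sending schedule, and each node may cost only $O(1)$ further slots afterwards. In [8], a node runs an expensive backoff twice, each time on half of the slots. Our nodes run it once, on all slots.

Nodes that have heard a success agree on the time since the latest success. We use this time to distinguish *data*, *control* and *rescue* slots. The first two types implement the batch mechanism of [5]. A synchronized group delivers messages in data slots, and keeps the control slots congested for a time proportional to its size.

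Nodes waiting for the next batch are cautious in control slots, so even many of them cause little congestion there. They are aggressive in rescue slots, so even a few of them are hard to jam. Pairing a cautious channel with an aggressive one is an idea from [10].

**Achieving the optimal constant.** Suppose a new node sends $k$ times whenever its age grows by a factor $e$. To silence it for $x$ slots with $x/g$ jams, Eve does best to jam a fraction $\min\{1,xe^{-y}/s\}$ of the slots near age $s$. She then wins with probability about $\exp(-ky^2/2)$, which explains the definition of $k$.

Such a node sends about $F(x)\ln x$ times in $x$ slots. Preventing all successes by collisions takes about $\ln x$ senders per slot. Each injected node is therefore worth $F(x)$ slots to Eve.

A node draws many sending slots per window, without replacement, and makes these choices online. A counting argument will show that watching the choices does not change Eve's chances to first order in the exponent.

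### 2.1 Algorithm Description

Choose $\eta\in(0,1/40]$ with $14\eta\le\gamma$, and define
$$g_1=\psi((1-\eta)y),\qquad g_2=\psi((1-2\eta)y).$$
We take $\eta$ small enough that $g_1(x)\ge3$ for large $x$. Since $\psi(2)<3$, we have $y(x)\ge2$ for large $x$. Also $(\ln\psi)'(z)=z/(1+z)\in[1/2,1]$ for $z\ge1$. Hence, for large $x$,
$$g\ge e^\eta g_1,\qquad g_1\ge e^\eta g_2.\tag{2}$$

Next we fix, in this order, a small constant $\varepsilon>0$ and large constants $K$, $\kappa$ and $x_0\in\mathbb N$. Each may depend on $g,\delta,\eta$ and on the earlier ones. Put
$$\hat k(x)=(1+10\eta)k(x)+\kappa,\qquad w_j=\lfloor\varepsilon x_j/3\rfloor,\qquad x_{j+1}=x_j+3w_j,\qquad m_j=\lceil\hat k(x_j)w_j/x_j\rceil .$$
Then $1+\varepsilon/2\le x_{j+1}/x_j\le1+\varepsilon$.

A node's *clock* $i$ is the number of slots since it last started a phase, counting the current slot.

> **SAMPLE.** Window $j$ consists of the clock values in $(x_j,x_{j+1}]$. Split it by residue modulo 3 into three *cells* of $w_j$ positions each. Append $\lceil\sqrt{x_j}\rceil$ *dummy* positions to each cell. The node picks a uniformly random set of $m_j$ positions from each padded cell, online. That is, at each real position it flips a *sampled coin* whose heads probability is the number of picks left divided by the number of positions left in that cell, dummies included. Heads means that the position is picked. No sampled coin is flipped while $i\le x_0$.

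Because of the dummies, a sampled coin at clock $i$ in window $j$ has probability at most $m_j/\sqrt{x_j}\le i^{-1/3}\le\varepsilon$. All other coins are called *plain*.

If the latest success was in slot $s$, then slots $s+1,s+2,s+3,\dots$ have types data, control, rescue, and so on cyclically. Nodes in Phases 2 and 3 know these types.

> **Phase 1.** A new node runs SAMPLE and also flips, in each slot, a plain coin of probability $1/(2i)$. It sends if either coin is heads. On hearing any success, it starts Phase 2.
>
> **Phase 2.** The node is silent in data slots. It sends with probability $1/(2i)$ in control slots and $i^{-1/3}/2$ in rescue slots. On hearing a success in a control or rescue slot, it starts Phase 3.
>
> **Phase 3.** The node sends with probability $1/(2i)$ in data slots, $\min\{1/2,\,K\ln(2i)/i\}$ in control slots, and $i^{-1/3}/2$ in rescue slots. On hearing a success in a control or rescue slot, it restarts Phase 3.

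Every coin has probability at most $1/2$. Given the past and Eve's move, the coins of a slot are independent.

## 3 Algorithm Analysis

Fix a last constant $X\in\{x_0,x_1,\dots\}$, sufficiently large in terms of all the others. A *scale* is a number $x_j\ge X$. The *contention* of a set of coins is the sum of their probabilities. Constants hidden in $O(\cdot)$ never depend on $T$ or on Eve.

### 3.1 Analysis of SAMPLE

We use two standard inequalities. A non-negative supermartingale starting at 1 ever reaches $\lambda$ with probability at most $1/\lambda$ (Ville's inequality). A sum of independent indicators with mean $\mu$ reaches $\lambda\ge6\mu$ with probability at most $2^{-\lambda}$ (a Chernoff bound).

Let $\Lambda(x)=(1-5\varepsilon)\ln x$.

**Lemma 3.1.** *There is a constant $C_1$ such that the following holds with $\Phi(x)=(1+11\eta)F(x)+C_1$. For every scale $x$, a node obtains at most $\Phi(x)\Lambda(x)/3$ sampled heads at clock values at most $x$ in any one residue class modulo 3.*

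*Proof.* Let $x=x_J$. The number of heads is at most $\sum_{j<J}m_j$. Since $w_j/x_j\le\frac{1+\varepsilon}3\int_{x_j}^{x_{j+1}}ds/s$, this sum is at most
$$J+\frac{1+\varepsilon}{3}\big((1+10\eta)F(x)+\kappa\big)\ln x .$$
Finally, $J=O(\ln x)$, and $(1+\varepsilon)(1+10\eta)\le(1-5\varepsilon)(1+11\eta)$ for small $\varepsilon$. ∎

The next lemma shows that spoiling a slot takes about $\ln x$ sampled heads on average.

A *marking test at scale $x$* is a rule applied in each slot, after Eve's move and before the coins are flipped. It decides whether to *mark* the slot, and declares some of its sampled coins *counted*. A marked slot must be unjammed, and its uncounted coins must have contention in $[x^{-0.9},\varepsilon\ln x]$.

Let $M$ be the number of marked slots so far, and $H$ the number of counted heads in them. The test *fails* if at some time no marked slot has been a success and yet $M\ge\varepsilon x+H/\Lambda(x)$.

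**Lemma 3.2.** *Given any history before it begins, a marking test at scale $x$ fails with probability at most $\exp(-\varepsilon x^\varepsilon)$.*

*Proof.* Write $\Lambda=\Lambda(x)$ and $\theta=x^{-1+\varepsilon}$. We show that
$$\mathbf 1[\text{no marked success so far}]\cdot e^{\theta(M-H/\Lambda)}$$
is a supermartingale. Ville's inequality then gives the lemma. Consider a marked slot with counted contention $S$ and uncounted contention $V$.

*Case 1: $S\ge(1+\varepsilon)\Lambda$.* The expected multiplier is at most $\exp\big(\theta-S(1-e^{-\theta/\Lambda})\big)$. This is at most 1, because $1-e^{-z}\ge z/(1+\varepsilon)$ for $0\le z\le\varepsilon$.

*Case 2: $S<(1+\varepsilon)\Lambda$.* The slot is a success if exactly one coin is heads. We have $1-p\ge e^{-2p}$ for $p\le1/2$, and $1-p\ge e^{-(1+\varepsilon)p}$ for $p\le\varepsilon$. So the success probability is at least $(V+S)e^{-2V-(1+\varepsilon)S}$.

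If $V+S\le1$, this is at least $e^{-2}x^{-0.9}\ge\theta$. Otherwise it is at least $x^{-2\varepsilon-(1+\varepsilon)^2(1-5\varepsilon)}\ge\theta$. The expected multiplier is therefore at most $(1-\theta)e^\theta\le1$. ∎

We turn to systems with few nodes. Put $\ell(x)=\varepsilon x/g_1(x)$. Suppose nodes enter an empty system, and number the slots from that moment. The *lone test at scale $x$* begins once $\lceil\ell(x)\rceil$ slots have passed without a success. It *fails* if the first $x$ slots contain no success, at most $\sqrt x$ arrivals, and at most $x/g_1(x)$ jams.

**Lemma 3.3.** *Given any history before it begins, the lone test at scale $x$ fails with probability at most $\varepsilon^5\delta(x)^{1+2\eta}\,\ell(x)/x$.*

*Proof.* Write $y=y(x)$, $D=x/g_1(x)$ and $\ell=\varepsilon D$. As $X$ is large, $\ell\ge x^{1-\varepsilon}\ge x_0$. Let $u$ be a node injected in slot 1, and consider its cells in the windows $j$ with $\ell\le x_j<x$. The first of these windows has $x_j\le2\ell$, and none has started when the test begins. Let $U$ be the number of these cells. Since $\ln(x/\ell)\le y+\ln(1/\varepsilon)$, the ratio $U/y$ is bounded in terms of $\varepsilon$ alone.

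*Step 1: blocked positions.* Call a position *blocked* if it is a dummy, if its slot is jammed, or if another node sends in its slot. If the test fails, all picks of $u$ are blocked.

The remaining Phase 1 plain coins of the first $\lfloor\sqrt x\rfloor$ nodes, up to clock $x$, have total mean at most $\sqrt x\ln x$. They give at most $x^{2/3}$ heads, except with probability $2^{-x^{2/3}}$. The sampled heads of these nodes number at most $x^{2/3}$ by Lemma 3.1. There are also at most $x^{2/3}$ dummies in the $U$ cells. So, apart from the exceptional event, failure implies that these cells contain at most $D+3x^{2/3}\le(1+\varepsilon)D$ blocked positions.

Round the number of blocked positions in each cell $\sigma$ up to a positive multiple $\beta_\sigma$ of $\varepsilon D/U$. Then $\sum_\sigma\beta_\sigma\le(1+2\varepsilon)D$. The number of such vectors $\beta$ is at most $2^{(1+2\varepsilon)U/\varepsilon}\le e^{Ay}$, where $A$ depends only on $\varepsilon$.

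*Step 2: counting.* Fix $\beta$, and write $w_\sigma,m_\sigma$ for the parameters of cell $\sigma$. We bound the probability that the test fails with at most $\beta_\sigma$ blocked positions in each cell $\sigma$.

Generate the picks of $u$ in these cells from independent uniform subsets, revealed one position at a time. Fix all other randomness, including Eve's. Whether a position is blocked is now determined by the picks of $u$ in earlier slots.

Encode an outcome in our event by listing, for each cell, the ranks of its picks among its blocked positions. This encoding is injective. Indeed, we can replay the execution slot by slot, determine whether the current position is blocked, and read from the code whether it is picked.

The ranks in cell $\sigma$ are at most $\beta_\sigma$, and at most the size of the padded cell. Since $\binom bm/\binom{b'}m\le(b/b')^m$ for $b\le b'$, the event has probability at most
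$$\prod_\sigma\min\{1,\beta_\sigma/w_\sigma\}^{m_\sigma}.\tag{3}$$

*Step 3: optimizing.* For $s\in(0,x]$, let $\phi(s)=\min\{1,\beta_\sigma/w_\sigma\}$ if $\lceil s\rceil$ lies in one of our cells $\sigma$. Let $\phi(s)=1$ otherwise. By (2),
$$\int_0^x\phi\le2\ell+(1+2\varepsilon)D=(1+4\varepsilon)D\le x/g_2(x).$$
Also $m_\sigma\ge\hat k(x^{1-\varepsilon})\int_{\lceil s\rceil\in\sigma}ds/s$. Hence (3) is at most
$$\exp\Big(-\hat k(x^{1-\varepsilon})\int_0^x\ln\frac1{\phi(s)}\,\frac{ds}s\Big).$$

Put $z=(1-2\eta)y$, $\theta=xe^{-z}$ and $\phi^*(s)=\min\{1,\theta/s\}$. Direct integration gives
$$\int_0^x\phi^*=\theta(1+z)=\frac{x}{g_2(x)},\qquad\int_0^x\ln\frac1{\phi^*(s)}\,\frac{ds}s=\frac{z^2}2 .$$
For each $s$, the value $\phi^*(s)$ minimizes $\frac1s\ln\frac1p+\frac p\theta$ over $p\in(0,1]$. Integrating this inequality and using $\int\phi\le\int\phi^*$, we obtain $\int_0^x\ln(1/\phi)\,ds/s\ge z^2/2$.

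We have $(1+10\eta)(1-2\eta)^2\ge1+5\eta$ and $z^2\ge y$. By (1), for small $\varepsilon$,
$$\hat k(x^{1-\varepsilon})\,z^2/2\ge(1+2\eta)h(x)+\kappa y/2 .$$
A union bound over $\beta$ shows that the test fails with probability at most
$$e^{(A-\kappa/2)y}\delta(x)^{1+2\eta}+2^{-x^{2/3}}\le\varepsilon^6e^{-y}\delta(x)^{1+2\eta},$$
once $\kappa$ and then $X$ are large enough. The lemma follows because $\ell/x\ge\varepsilon e^{-y}$. ∎

### 3.2 Additional Notations

Fix a large $T$. Nodes cannot observe inactive slots, so we delete them. This can only lower the number of jams. If Eve would leave the system empty forever, we let her continue arbitrarily. We may thus assume that all slots are active. We stop after slot $T$, and write $n=n_T$, $d=d_T$ and $\Phi=\Phi(T)$.

Cut $[1,T]$ after every success into *epochs*. There are at most $n$ epochs. An epoch is an *opening* if no node is left over from earlier epochs.

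The other epochs are grouped into *batches*. A batch starts immediately after an opening or a batch, provided some node is left over. It ends at the first success that occurs in a control or rescue slot or that empties the system, unless slot $T$ cuts it off first. Openings and batches partition $[1,T]$. The Phase 3 nodes of a batch are its *members*.

The following facts are immediate from the algorithm.

* A node is in Phase 1 only during the epoch of its arrival. Within that epoch, slots of one type lie in one residue class of its clock.
* When a batch starts, every left-over node has just started Phase 2 or Phase 3. In the $\tau$-th slot of the batch, members have clock $\tau$ and all other nodes have clock at most $\tau$. No node becomes a member during a batch.
* Every slot of a batch contains a node in Phase 2 or Phase 3.

For an interval $I$, let $L_I$, $n_I$ and $d_I$ be its length, its number of arrivals and its number of jams. For a batch, let $e_I$ be its number of epochs, and $v_I$ the number of Phase 2 nodes at its start. Then $\sum e_I\le n$ and $\sum v_I\le n$.

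We will attach tests at scales at most $T$ to openings, batches and their epochs. A test stops when its interval ends. Let $W_I$ be the sum of the scales of the failed tests attached to an opening or batch $I$, or to its epochs. It plays the role of the amortized and truncated lengths of [5, 8].

We repeatedly use two elementary facts. If $L>X$ and $x$ is the largest scale below $L$, then $L-x\le\varepsilon L$ and $L\le2x$. Also, $\sum_{i\le x}1/(2i)\le\ln x$ for every scale $x$.

### 3.3 Bounding the Length of Openings and Batches

To each opening and each scale $x$ we attach the lone test and the following *crowd test*. Call one of the first $x$ slots *crowded* if at least $2x^{0.1}$ nodes are present. Mark each crowded, unjammed slot whose plain contention is at most $\varepsilon\ln x$, and count all sampled coins. This is a valid marking test, since a crowded slot has plain contention at least $x^{-0.9}$.

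**Lemma 3.4.** *Every opening $I$ satisfies*
$$L_I\le\Phi n_I+g_1(T)d_I+O(n_I)+3\varepsilon L_I+4W_I/\varepsilon .$$

*Proof.* Since $n_I\ge1$, we may assume $L_I>X$. Let $x$ be the largest scale below $L_I$. We may also assume that no test at a scale of at least $\varepsilon L_I/4$ fails.

The first $x$ slots contain no success. They therefore consist of $Q$ uncrowded slots followed by $x-Q$ crowded ones. Let $d'$ and $d''$ count the jams in these two parts.

The plain contention of the first $x$ slots sums to at most $n_I\ln x$. It thus exceeds $\varepsilon\ln x$ in at most $n_I/\varepsilon$ slots. By Lemma 3.1, the crowd test has $H/\Lambda(x)\le\Phi n_I$. As it does not fail,
$$x-Q\le\varepsilon x+\Phi n_I+d''+n_I/\varepsilon .$$

If $Q<\max\{X,\varepsilon x\}$, then $Q\le X+\varepsilon L_I$. Otherwise, let $q$ be the largest scale at most $Q$. Then $q\ge\varepsilon x/2\ge\varepsilon L_I/4$, and the first $q$ slots contain fewer than $2x^{0.1}\le\sqrt q$ arrivals. The lone test at scale $q$ does not fail, so $d'>q/g_1(q)$. Hence $Q\le g_1(T)d'+\varepsilon L_I$.

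Adding the bounds on $Q$, $x-Q$ and $L_I-x$ proves the lemma. ∎

Call a batch of length $L$ *premature* if it ends with a control or rescue success in a slot with at least $L/2$ members present. Call it *long premature* if, in addition, $L>T^{1-\varepsilon}$.

**Lemma 3.5.** *Let $x\ge X$ be real. Given any earlier history, a batch is premature and longer than $x$ with probability at most $x^{-K/4}$. Moreover, with probability at least $1-\delta(T)^2/4$, the long premature batches have total length at most $2\varepsilon F(T)n$.*

*Proof.* Take $K\ge16$. In a control or rescue slot at position $\tau>X$ of the batch, each member sends with a probability $p\in[K\ln\tau/\tau,\,1/2]$. If at least $\tau/2$ members are present, fix $\lceil\tau/2\rceil$ of them. A success requires all but at most one of these to be silent. This has probability at most $\tau(1-p)^{\tau/2-1}\le2\tau^{1-K/2}$. Summing over $\tau>x$ proves the first statement.

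In particular, each of the at most $T$ batches is long premature with conditional probability at most $T^{-K/8}$. Let $z=\lceil\varepsilon F(T)\rceil$. The probability of $z$ or more such batches is at most
$$T^zT^{-Kz/8}\le\exp\big(-K\varepsilon F(T)\ln T/16\big).$$
By regularity and (1), $h(T)=k(T)y(T)^2/2=O(F(T)\ln T)$, with a constant depending only on $g$ and $\delta$. Also $F(T)\ln T\to\infty$. For large $K$, the probability is therefore at most $\delta(T)^2/4$.

Otherwise there are at most $z-1\le\varepsilon F(T)$ such batches, each of length at most $2n$. ∎

To each batch and each scale $x\le T^{1-\varepsilon}$ we attach a *premature test*, which fails if the batch is premature and longer than $x$. The next proof attaches two further kinds of marking tests, at all scales.

**Lemma 3.6.** *Every batch $I$ is long premature, or is the final batch and has $L_I\le n$, or satisfies*
$$L_I\le\Phi n_I+3d_I+O(n_I+v_I+e_I)+5\varepsilon L_I+2W_I .$$

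*Proof.* Let $N$ be the initial number of members. Put $P=N+v_I+n_I$, $C_2=18K/\varepsilon$ and $R=C_2/\varepsilon$. The first claim handles batches that are long compared with $N$.

**Claim 3.6.1.** $L_I\le\Phi n_I+3d_I+C_2P+X+4\varepsilon L_I+2W_I$.

*Proof.* The *control test* at scale $x$ marks the following slots among the first $x$ slots of the batch.

1. It marks each unjammed control slot whose plain contention lies in $[x^{-0.9},\varepsilon\ln x]$. All sampled coins are counted.
2. It marks each unjammed rescue slot that has no arrival and whose preceding control slot had plain contention below $x^{-0.9}$. No coins are counted.

We check that the second rule is valid. Such a rescue slot contains a node in Phase 2 or 3, so its contention is at least $x^{-1/3}/2\ge x^{-0.9}$. A node with clock $i$ contributes at most $2i^{-1/3}\le4x^{2/3}/(2i)$ to this slot. The same node contributed at least $1/(2i)$ to the plain contention of the preceding slot. So the total contention is at most $4x^{2/3}x^{-0.9}\le1\le\varepsilon\ln x$.

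We may assume that $L_I>X$, and that the control test does not fail at the largest scale $x$ below $L_I$. The first $x$ slots contain no control or rescue success. Each Phase 1 node meets control slots in only one residue class of its clock. By Lemma 3.1, at most $\varepsilon x+\Phi n_I/3$ slots are therefore marked.

The batch has at most $P$ epochs, so its first $x$ slots include at least $x/3-P$ rescue slots. Pair each with the preceding control slot. A pair contains a marked slot unless it contains a jam, an arrival, or a control slot of plain contention above $\varepsilon\ln x$.

We count the control slots of this last kind. Members contribute at most $2NK\ln x/\tau$ at position $\tau$, which is at most $\frac\varepsilon2\ln x$ once $\tau\ge4KN/\varepsilon$. Every other node contributes at most $\ln x$ in total in each of Phases 1 and 2. Together these nodes exceed $\frac\varepsilon2\ln x$ in at most $4(n_I+v_I)/\varepsilon$ control slots. So there are at most $4KP/\varepsilon$ such slots, and
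$$x/3-P\le\varepsilon x+\Phi n_I/3+d_I+P+4KP/\varepsilon .$$
Multiply by 3 and use $L_I-x\le\varepsilon L_I$. ∎

Let $N_\tau$ be the number of members present in the $\tau$-th slot of the batch. Call that slot *lively* if $1/(2R)\le N_\tau/\tau\le1/\varepsilon$. Since $N_\tau/\tau$ is non-increasing, the lively slots form an interval.

**Claim 3.6.2.** *The batch has at most $\Phi n_I+3d_I+6n_I/\varepsilon+(X+2)e_I+4\varepsilon L_I+2W_I$ lively slots.*

*Proof.* Let $J$ be an epoch of the batch. Its *data test* at scale $x$ considers the first $x$ slots of $J$. It marks each lively, unjammed data slot in which Phase 1 nodes have plain contention at most $\frac\varepsilon2\ln x$. All sampled coins are counted. The test is valid, since the members' contention in such a slot lies in
$$[1/(4R),\,1/(2\varepsilon)]\subseteq[x^{-0.9},\,\tfrac\varepsilon2\ln x].$$

If $L_J\le X$, the epoch has at most $X$ lively slots. Otherwise let $x$ be the largest scale below $L_J$. If the data test at scale $x$ fails, we charge $L_J\le2x$ to $2W_I$.

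If it does not fail, at most $\varepsilon x+\Phi n_J/3$ slots are marked. The contention condition excludes at most $2n_J/\varepsilon$ slots, and jamming excludes at most $d_J$. Any $l$ consecutive slots of $J$ include at least $(l-2)/3$ data slots. So the number of lively slots in $J$ is at most
$$(L_J-x)+2+3\big(\varepsilon x+\Phi n_J/3+d_J+2n_J/\varepsilon\big).$$
Summing over $J$ proves the claim. ∎

We finish with four cases.

*Case 1: $L_I\ge RN$.* Apply Claim 3.6.1 and use $C_2N\le\varepsilon L_I$.

*Case 2: $L_I<RN$ and $e_I\ge N/2$.* Then $L_I\le2Re_I$.

In the remaining cases $e_I<N/2$, so more than $N/2$ members outlast the batch.

*Case 3: $N<L_I<RN$.* Every position $\tau>\varepsilon L_I$ is lively. Apply Claim 3.6.2.

*Case 4: $L_I\le N$.* If slot $T$ cuts the batch off, it is the final batch and $L_I\le n$. Otherwise it is premature. Then either it is long premature, or $L_I\le X$, or its premature test fails at the largest scale below $L_I$. In the last situation $L_I\le2W_I$. ∎

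### 3.4 Proof of the Algorithmic Result

It remains to bound $W=\sum_IW_I$. We cannot afford a union bound over all openings, because it would change the exponent of the failure probability and hence the leading constant. Instead we use the fact that Eve must wait $\ell(x)$ slots before a lone test at scale $x$ begins.

**Lemma 3.7.** *With probability at least $1-\frac34\delta(T)^{1+\eta}$, we have $W\le\varepsilon^2T$.*

*Proof.* Assign to each test that begins a *risk*, which bounds its failure probability given the earlier history. For a lone test, this is the bound of Lemma 3.3. For the other four kinds, we use $x^{-4}$, as Lemmas 3.2 and 3.5 permit.

Regularity gives
$$y(x_{j+1})-y(x_j)\le y(x_j)\Big(\sqrt{\ln x_{j+1}/\ln x_j}-1\Big)=o(1).$$
Since $(\ln\psi)'\le1$, the value $\ell(x)$ grows by a factor of at least $1+\varepsilon/4$ from one scale to the next. The lone tests begun in an opening of length $L$ therefore satisfy $\sum\ell(x)\le5L/\varepsilon$. Consequently, for every $z\ge X$ and in every execution,
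$$\sum_{\text{lone tests at scales }x\ge z}x\cdot\text{risk}\ \le\ 5\varepsilon^4\delta(z)^{1+2\eta}\,T.\tag{4}$$
For the other kinds together, the sum of $x\cdot\text{risk}$ is at most $4T\sum_{x\ge X}x^{-3}\le\varepsilon^4T$.

*Scales $x\le T^{1-\varepsilon}$.* Tests of one kind and one scale run on disjoint intervals. Let $Y$ be their number of failures and $\mu$ their total risk. Conditioning on one test at a time and using $1+p\le e^p$ gives $\mathbb E[2^Ye^{-\mu}]\le1$. Thus $Y\le2\mu+2T^{\varepsilon/2}$, except with probability $\exp(-T^{\varepsilon/2})$.

There are $O(\ln T)$ choices of kind and scale. So, except with probability $\exp(-T^{\Omega(1)})$, these scales contribute at most $12\varepsilon^4T+o(T)\le\varepsilon^2T/2$ to $W$.

*Scales $x>T^{1-\varepsilon}$.* There are no premature tests here. By Lemma 3.2 and a union bound, no marking test fails, except with probability $\exp(-T^{\Omega(1)})$. By (4) and Markov's inequality, the lone tests contribute more than $\varepsilon^2T/2$ with probability at most
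$$10\varepsilon^2\,\delta(T^{1-\varepsilon})^{1+2\eta}\le\tfrac12\,\delta(T)^{1+\eta},$$
where the last step uses (1).

Since $h$ is polylogarithmic, the terms $\exp(-T^{\Omega(1)})$ total at most $\delta(T)^2/4$. ∎

*Proof of Theorem 1.2.* With probability at least $1-\delta(T)^{1+\eta}$, the conclusions of Lemmas 3.5 and 3.7 both hold. Sum Lemmas 3.4 and 3.6 over all openings and batches. Since $g_1(T)\ge3$,
$$T\le\Phi n+g_1(T)d+O(n)+5\varepsilon T+4\varepsilon T+2\varepsilon F(T)n .$$
For $\varepsilon\le\eta/2$, this gives
$$(1-9\varepsilon)T\le\big((1+12\eta)F(T)+O(1)\big)n+g_1(T)d .$$
Multiply by $e^\eta$ and apply (2). We have $e^\eta(1+12\eta)\le1+14\eta\le1+\gamma$, and $e^\eta(1-9\varepsilon)\ge1+\varepsilon$ for small $\varepsilon$. Hence, with $f=(1+\gamma)F+C$ for a suitable $C\ge1$,
$$\Pr\big[(1+\varepsilon)T>nf(T)+dg(T)\big]\le\delta(T)^{1+\eta}.\tag{5}$$
This implies the theorem. ∎

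The slack in (5) yields a guarantee at all times.

**Corollary 3.8.** *In Theorem 1.2, let $\delta(x)=x^{-c}$. For every sufficiently large integer $m$ and every adversary, the following holds with probability at least $1-m^{-c}$. Every $t$ with $a_t\ge m$ satisfies $a_t\le n_tf(a_t)+d_tg(a_t)$, and every $t$ with $n_t+d_t\ge m$ satisfies $a_t\le n_tf(t)+d_tg(t)$.*

*Proof.* Apply (5) to $T_0=m$ and $T_{i+1}=\lfloor(1+\varepsilon)T_i\rfloor$. The failure probabilities sum to $O(m^{-c(1+\eta)})\le m^{-c}$. If $T_i\le a_t<T_{i+1}$, then
$$a_t\le(1+\varepsilon)T_i\le n_tf(T_i)+d_tg(T_i).$$
Monotonicity gives both bounds when $a_t\ge m$. If $a_t<m\le n_t+d_t$, the second bound holds because $f,g\ge1$. ∎

## 4 Impossibility Result

We follow the two-step plan of [8]. A lone node must send often to survive jamming, and many nodes that send often block one another. Flooding the channel with randomly timed arrivals, as in the second step, also appears in [9].

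The exact constant comes from the first step. We jam according to the optimal profile from Lemma 3.3, and then average the resulting inequalities over all time horizons.

Assume the hypotheses of Theorem 1.3. Then $k\to\infty$ by (1), so $h\to\infty$ and $\delta\to0$. Either guarantee in the theorem implies the following property for all large $n$.

> **(P)** Fix in advance $n$ arrivals and $d$ jams in $[1,t]$ with $nf(t)+dg(t)<t$. Then all $t$ slots are active with probability at most $\delta(n)$.

Under Definition 1.1 this holds because $n<t$, and so $\delta(t)\le\delta(n)$.

Let $S\subseteq\{1,2,\dots\}$ be the random set of ages at which a node sends if no success ever occurs. Until the first success, nodes follow independent copies of $S$. Put $\pi_i=\Pr[i\in S]$ and $\Pi(T)=\sum_{i\le T}\pi_i$.

**Lemma 4.1.** $\Pi(T)\ge(1-o(1))F(T)\ln T$.

*Proof.* Fix a small $\varepsilon>0$, and let $z(t)=(1+\varepsilon)y(t)$.

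*Step 1: one horizon.* Take $t$ large, and put $\theta=te^{-z(t)}$. Eve injects one node in slot 1 and further nodes in slot $t$, for a total of $n=\lceil t^{1-\varepsilon}\rceil$. She jams each slot $i\le t$ independently with probability $\min\{1,\theta/i\}$.

The expected number of jams is at most $\theta(1+z(t))=t/\psi(z(t))$. Since $y(t)\ge y(x_*)>0$, we have $\psi(z(t))\ge(1+2\zeta)g(t)$ for a constant $\zeta\in(0,1)$. By a Chernoff bound,
$$d\,g(t)\le\frac{1+\zeta}{1+2\zeta}\,t,$$
except with probability $\exp(-\Omega(t/g(t)))\le\delta(n)$. Also $nf(t)=o(t)$. By (P), all $t$ slots are active with probability at most $2\delta(n)$.

On the other hand, they are all active if every send of the first node is jammed. Write $r^+=\max\{r,0\}$. By Jensen's inequality, this event has probability
$$\mathbb E\prod_{i\in S,\ i\le t}\min\{1,\theta/i\}\ \ge\ \exp\Big(-\sum_{i\le t}\pi_i\big(z(t)-\ln(t/i)\big)^+\Big).$$
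Using (1) and $h\to\infty$, we conclude that for all $t$ from some $t_0\ge x_*$ on,
$$\sum_{i\le t}\pi_i\big(z(t)-\ln(t/i)\big)^+\ \ge\ h(n)-\ln2\ \ge\ (1-\varepsilon)^{B+2}h(t).\tag{6}$$

*Step 2: averaging.* Multiply (6) by $2/(tz(t)^2)$ and sum over $t_0\le t\le T$. The right side becomes
$$\frac{(1-\varepsilon)^{B+2}}{(1+\varepsilon)^2}\sum_{t=t_0}^T\frac{k(t)}t\ \ge\ \Big(\frac{(1-\varepsilon)^{B+2}}{(1+\varepsilon)^2}-o(1)\Big)F(T)\ln T .$$
On the left, the coefficient of $\pi_i$ is at most
$$c_i=\sum_{t\ge\max\{i,t_0\}}\frac{2\,(z(t)-\ln(t/i))^+}{t\,z(t)^2}.$$
A nonzero term has $\ln t<\ln i+z(t)$, and $z(t)=O(\sqrt{\ln t})$. So each $c_i$ is finite, and as $i\to\infty$ its nonzero terms have $\ln t\le(1+o(1))\ln i$. By regularity, these terms satisfy $z(i)\le z(t)\le\bar z$ for some $\bar z=(1+o(1))z(i)$. Comparing a decreasing sum with an integral,
$$c_i\le\frac2{z(i)^2}\sum_{t\ge i}\frac{(\bar z-\ln(t/i))^+}t\le\frac2{z(i)^2}\Big(\frac{\bar z}i+\frac{\bar z^2}2\Big)=1+o(1).$$
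The left side is therefore at most $(1+\varepsilon)\Pi(T)+O(1)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 1.3.* Fix $0<\varepsilon<2^{-B-3}$, take $T$ large, and let $T_1=\lceil T^{1-\varepsilon}\rceil$. By Lemma 4.1 and (1),
$$\Pi(T_1)\ge(1-o(1))\big(F(T)-\varepsilon k(T)\big)\ln T\ge(1-2^{B+2}\varepsilon)F(T)\ln T .$$
Let $i_0$ be the least index with $\pi_{i_0}>0$, and put
$$\rho=\frac{1+\varepsilon}{(1-2^{B+2}\varepsilon)F(T)}.$$
Eve jams nothing. Independently in each slot of $[1,T]$, she injects a Poisson number of nodes. Its mean is $\rho+2\ln T/\pi_{i_0}$ in the first $T_1$ slots, and $\rho$ afterwards.

Give each node its own copy of $S$, and count the nodes whose copy prescribes a send in slot $i$. This count is Poisson. Its mean is

* zero for $i<i_0$;
* at least $2\ln T$ for $i_0\le i\le T_1$;
* at least $\rho\,\Pi(T_1)\ge(1+\varepsilon)\ln T$ for $T_1<i\le T$.

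Hence the probability that some count equals one is at most $T\cdot(1+\varepsilon)T^{-1-\varepsilon}\ln T=o(1)$. If no count equals one, there is no first success in $[1,T]$.

The total number $n$ of nodes is Poisson with mean $(1+o(1))\rho T$. So, with probability $1-o(1)$, slot 1 has an arrival, no success occurs, and $\rho T/2\le n\le(1+\varepsilon)\rho T$. By averaging, some fixed arrival pattern with $n$ in this range keeps all $T$ slots active with probability at least $1/2>\delta(n)$.

Property (P) now forces $nf(T)\ge T$. Therefore
$$f(T)\ge\frac{1-2^{B+2}\varepsilon}{(1+\varepsilon)^2}\,F(T).$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

*Remark.* The proof uses only the nodes' behavior before the first success. It therefore remains valid if successful messages may carry arbitrary control information.

## References

[1] B. Awerbuch, A. Richa, C. Scheideler. A jamming-resistant MAC protocol for single-hop wireless networks. PODC 2008.

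[2] I. Banicescu, T. Chakraborty, S. Gilbert, M. Young. A survey on adversarial contention resolution. arXiv:2403.03876.

[3] M. A. Bender, M. Farach-Colton, A. Krapivin, P. Kundu, J. Kuszmaul, M. Kuszmaul, W. Kuszmaul, J. Liang. Contention resolution against an adversarial scheduler. arXiv:2611.09747.

[4] M. A. Bender, J. T. Fineman, S. Gilbert, M. Young. How to scale exponential backoff: constant throughput, polylog access attempts, and robustness. SODA 2016. arXiv:1402.5207.

[5] M. A. Bender, T. Kopelowitz, W. Kuszmaul, S. Pettie. Contention resolution without collision detection. STOC 2020. arXiv:2004.08039.

[6] Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, B. Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070.

[7] Y.-J. Chang, W. Jin, S. Pettie. Simple contention resolution via multiplicative weight updates. SOSA 2019.

[8] H. Chen, Y. Jiang, C. Zheng. Tight trade-off in contention resolution without collision detection. PODC 2021. arXiv:2102.09716.

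[9] G. De Marco, D. R. Kowalski, G. Stachowiak. Time and energy efficient contention resolution in asynchronous shared channels. arXiv:2209.14140.

[10] Y. Jiang, C. Zheng. Robust and optimal contention resolution without collision detection. SPAA 2022. arXiv:2111.06650.
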